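# Slow multipath routing can collapse throughput under discrete updates or noisy dual prices

Claude

*Autonomous unpublished manuscript*

***Abstract*— Paganini showed that dual congestion control, combined with gradual adaptation of traffic splits at the routers, maximizes network utility when prices equilibrate instantaneously and splits move continuously. His theorem covers a whole class of adaptation laws. We show that for every continuous law in that class, the conclusion does not survive arbitrarily small departures from this idealization.**

For each such law and each $m\ge4$ we construct an acyclic network with two sources of logarithmic utility and $m$ unit-capacity links, the other links being uncapacitated. One source has optimal rate $m/2$. If splits are updated in small steps, with ties among equilibrium prices broken at an extreme point, its rate eventually stays at most 3, from every initial condition. In such networks no routing at all can lose more than a constant times this factor. The same bound holds on average, up to a factor that tends to one with the noise, for the dual algorithm with any gain and any positive level of Brownian noise, once routing is slow enough. Gallager's discontinuous update also collapses in the stepped model, whereas the projected gradient law is safe in both.

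## I. Introduction

Congestion control can be designed as a distributed method for solving

$$\max \sum_k U_k(x^k) \tag{1}$$

over source rates $x^k$, subject to link capacities [7], [9]. Paganini [11] brought routing into this problem using only local variables. As in Gallager's work [4], each router keeps split ratios for each destination and shifts them toward cheaper routes. No particular shifting law is prescribed. It is enough that traffic moves against the prices, and stops only when all routes in use are cheapest.

For dual congestion control, Theorem 8 of [11] states that any such law reaches the optimum, provided prices take their equilibrium values instantaneously. The architecture proposed there therefore runs congestion control fast, propagates node prices more slowly, and adapts routes more slowly still. One would expect such a system to be nearly optimal when its time-scales are well separated. This paper asks whether the theorem can be improved to say so.

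The negative results we know of concern stability. Shortest-path routing on congestion prices can be unstable, and stabilizing it with static link costs reduces utility [15]. Paganini and Mallada [12] found that gradient adaptation of the splits can oscillate against the dual algorithm, and proposed an anticipative correction. Holding and Lestas [6] showed that small noise can give saddle-point dynamics an unbounded variance. Oscillation, however, need not cost any utility: the projected gradient law is nearly optimal on average (Proposition 9 below).

We show that the other natural laws can lose almost everything. On explicit networks with two logarithmic sources and $m$ unit bottlenecks, the optimal total throughput exceeds $m/2$. The long-run throughput is at most 4, or about 4 on average under small noise, in each of these cases:

- Any continuous law of the class in [11], applied in small steps to extreme equilibrium prices (Theorem 3). For standard laws the network has $O(m)$ nodes, so the loss is linear in its size.
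- Gallager's update, with small steps and the same prices (Theorem 4).
- Any continuous law of the class, applied slowly enough against the dual algorithm with arbitrarily small Brownian noise (Theorem 7). The network does not depend on the gain or the noise level. If the noise is small enough, averaging prices over a fixed window does not help (Proposition 8).

Continuity is not among the conditions listed in [11], but it is a hypothesis of the classical invariance principle used there.

One ingredient of our argument is known in evolutionary game theory: a continuous rule that is willing to start using a strategy cannot abandon it while payoffs keep fluctuating. Hofbauer and Sandholm [5] used this to show that dominated strategies can survive. Abdelraouf, Piliouras and Shamma [1] show numerically that several standard rules incur regret under an imposed sinusoidal payoff. In our examples no large fluctuation is imposed. Congestion control produces one from an arbitrarily small disturbance, and hop-by-hop splitting compounds the small error at each router into a nearly total loss.

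## II. Problem formulation

We use the model of [11], restricted to a simple class of networks. The graph is directed and acyclic. There are $m$ *bottlenecks*, each of capacity 1. All other links are *free*: they have unlimited capacity and price zero. There are $K$ commodities with $U_k=\log$, and every source-destination path contains a bottleneck.

### A. Rates and prices

Router $i$ divides the traffic for destination $d$ among all outgoing links from which $d$ can be reached, according to a probability vector $\alpha_i^d$. Link prices $p$ determine route prices $\pi$ and node prices $q$ through

$$\pi^d_{i,j}=p_{i,j}+q^d_j,\qquad q_i^d=\alpha_i^d\cdot\pi_i^d,\qquad q_d^d=0. \tag{2}$$

Let $R_l^k\in[0,1]$ be the fraction of commodity $k$ that crosses link $l$. It is a polynomial in $\alpha$. The link loads are $y_l=\sum_kR_l^kx^k$ and the source prices are $q^k=\sum_lR_l^kp_l$, so

$$\sum_k x^kq^k=\sum_l y_lp_l. \tag{3}$$

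Sources have peak rate $M=m+1$ and send $x^k=\min\{1/q^k,M\}$. From now on $p$ and $y$ are vectors indexed by the bottlenecks. For fixed splits, the dual function is

$$W(\alpha,p)=\sum_lp_l+\sum_kw(q^k),\qquad w(q)=\max_{0<x\le M}(\log x-qx).$$

The function $w$ is decreasing, and $W$ is convex in $p$. Its derivatives $\partial W/\partial p_l=1-y_l$ are Lipschitz in $(\alpha,p)$ on bounded sets.

The *equilibrium prices* for $\alpha$ are the minimizers of $W(\alpha,\cdot)$ over $p\ge0$. They form a nonempty compact convex set, characterized by $y_l\le1$ and $p_l(1-y_l)=0$. At equilibrium $x^k\le m<M$, so $x^kq^k=1$. Then (3) and $q^k\le\sum_lp_l$ give

$$\sum_lp_l=K,\qquad 1/K\le x^k\le m. \tag{4}$$

In particular, **every** choice of splits gives each source at least a fraction $1/(Km)$ of its optimal rate.

### B. Route adaptation

Except in Theorem 4, the routers in our examples have at most two choices. Write the splits as $(a,1-a)$ and the two route prices as $(u,v)$. A law is a function $F(a,u,v)$ giving the velocity of $a$. The conditions of [11, Section III-C] imply the following:

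- The splits stay in range: $F(0,u,v)\ge0\ge F(1,u,v)$.
- We have $(u-v)F\le0$, strictly if $u\ne v$ and the more expensive route has a positive split.

We call such a law *admissible*.

*Definition:* An admissible law is *soft* if it is bounded on bounded sets and $F\ge f$ for some continuous $f$ with

$$f(0,u,v)\ge0\ \text{ for all }u,v,\qquad f(0,u,v)>0\ \text{ if }u<v. \tag{5}$$

It is *regular* if, in addition, on each bounded set $f$ is Lipschitz and $f(0,u,v)\ge c_0(v-u)$ for some $c_0>0$.

Every continuous admissible law is soft, with $f=F$. Three regular examples are:

- Smith's law [13], $F=(1-a)(v-u)_+-a(u-v)_+$.
- The Brown–von Neumann–Nash law, $F=(1-a)^2(v-u)_+-a^2(u-v)_+$.
- Damped shortest-path routing, $F=\mathbf 1_{\{u<v\}}-a$ for $u\ne v$ and $F=0$ for $u=v$. This law is discontinuous, but we may take $f=\min\{1,(v-u)_+\}-a$.

### C. Two implementations

The first implementation keeps congestion control instantaneous and only makes the routing updates discrete.

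*Implementation 1 (STEPPED):* At each step $t=0,1,\dots$, the vector $p(t)$ is an equilibrium price for $\alpha(t)$. If there are several, it is any extreme point of the set. Each router replaces $a$ by $a+h_tF(a,u,v)$, clipped to $[0,1]$. The steps satisfy $0<h_t\le h$ and $\sum_th_t=\infty$.

The second adapts routes continuously and runs the dual algorithm of [9] with noisy load measurements. It needs no tie-breaking convention.

*Implementation 2 (NOISY):* With independent standard Brownian motions $Z_l$,

$$dp_l=\gamma\,[(y_l-1)\,dt+\sigma\,dZ_l],\qquad \dot a=\epsilon F(a,u,v), \tag{6}$$

and $p$ is normally reflected in the box $Q=[0,K+1]^m$.

By (3) we always have $y_lp_l\le K$. The drift therefore points down whenever $p_l>K$, and only noise can take a price to the upper limit. Our statements apply to every solution of (6) that is adapted to a filtration for which $Z$ is a Brownian motion. Long-run means are written

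$$\langle X\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,X(t)\,dt .$$

## III. A network with two sources

### A. Construction

For $n\ge2$ and even $D$, the network $\mathcal N(n,D)$ has two commodities, A and B, and $m=n+2$ bottlenecks. These are two *exits* $e_1,e_2$ and a *row* $\ell_1,\dots,\ell_n$ of links with distinct endpoints. All other links below are free.

- Commodity A enters a *chain* of routers $1,\dots,D$ at router 1. Router $j$ sends a fraction $a_j$ to the tail of $e_1$ if $j$ is odd, and to the tail of $e_2$ if $j$ is even. It sends the rest to node $j+1$. Both exits end at A's destination.
- Node $D+1$ is the root of a binary tree whose leaves are the tails of $\ell_1,\dots,\ell_n$.
- The head of $\ell_i$ is joined to A's destination and, for $i<n$, to the tail of $\ell_{i+1}$.
- Commodity B goes from the tail of $\ell_1$ to the head of $\ell_n$. Its only path crosses the whole row.

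There are $O(n+D)$ nodes. We also use a variant $\mathcal N'(n)$, in which the chain is replaced by one router with three links, leading to $e_1$, $e_2$ and the root of the tree.

In both networks the feasible rates are those with $x^B\le1$ and $x^A\le2+n(1-x^B)$. The solution of (1) is therefore

$$x^{A}_*=\frac m2,\qquad x^{B}_*=\frac{m}{2n}. \tag{7}$$

### B. Basic relationships

Let $r_1,r_2,\rho$ be the fractions of A's traffic sent to $e_1$, $e_2$ and the tree. In $\mathcal N(n,D)$ we have $\rho=\prod_j(1-a_j)$. In both networks,

$$(1-\rho)\,x^A=y_{e_1}+y_{e_2}. \tag{8}$$

Thus A can have a large rate only if $\rho$ is close to 1.

Let $\lambda_i$ be the probability that a packet of A starting at the root crosses $\ell_i$, and let $q_T$ be A's node price at the root. Every such packet crosses at least one row link. Hence, whatever the splits in the tree and the row,

$$\max_i\lambda_i\ge\frac1n,\qquad q_T=\sum_i\lambda_ip_{\ell_i}.$$

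The source prices are $q^A=r_1p_{e_1}+r_2p_{e_2}+\rho\,q_T$ and $q^B=\sum_ip_{\ell_i}$.

*Lemma 1:* In either network, let $p$ be an equilibrium price. Then $p_{e_1}+p_{e_2}\le1$. If $\rho>0$, then $q_T\ge1/n$. If $r_1\ne r_2$, or if $p$ is an extreme point, then $\min\{p_{e_1},p_{e_2}\}=0$.

*Proof:* Since $x^B\le1$, the row prices add up to $q^B\ge1$. By (4), the exit prices add up to at most 1.

The load on $\ell_i$ is $x^B+\rho\lambda_ix^A$. If $\rho>0$, only row links with maximal $\lambda_i$ can be saturated, so only these can have a positive price. Hence $q_T=q^B\max_i\lambda_i\ge1/n$.

If $r_1\ne r_2$, the less loaded exit is unsaturated and has price zero. If $r_1=r_2$, then $W$ depends on the exit prices only through their sum, so a minimizer with both positive is not extreme. ∎

This is our only use of the tie-breaking convention. It matters only when the two exits have exactly equal loads.

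### C. Leakage along the chain

By Lemma 1, half of the routers in the chain see a costless exit and increase their $a_j$. The other half may decrease theirs, but a soft law decreases a small split only slowly. We now show that in a long chain the first effect wins, even if a nearly costless exit appears only rarely.

Let $(u_j,v_j)$ be the route prices at router $j$, and let $\rho_j=\prod_{i\ne j}(1-a_i)$. Define the continuous function

$$G(\alpha,p)=\sum_{j=1}^D\rho_j\,f(a_j,u_j,v_j). \tag{9}$$

If each $a_j$ moves with velocity $F$, then $\dot\rho\le-G$.

*Lemma 2:* Let $F$ be soft, $P\ge1$, and $\beta,\theta\in(0,1]$. There is a $D_0$ such that the following holds for all even $D\ge D_0$. Let $\alpha$ have $\rho\ge1/6$. Let $p$ be a random price vector for which all route prices are at most $P$ and, with probability at least $\theta$,

$$\min\{p_{e_1},p_{e_2}\}\le\beta/12\quad\text{and}\quad q_T\ge\beta. \tag{10}$$

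Then $\mathbb E\,G(\alpha,p)\ge1$. If $F$ is regular, one can take $D_0=C/(\theta\beta)$, with $C$ depending only on $F$ and $P$.

*Proof:* By (5) and compactness,

$$c:=\min\{f(0,u,v):\ 0\le u\le\beta/12,\ \ \beta/6\le v\le P\}>0 .$$

Put $\xi=\theta c/4$. There is an $L\ge0$ such that, on $[0,1]\times[0,P]^2$,

$$f(a,u,v)\ge f(0,u,v)-\xi(1-a)-La. \tag{11}$$

Indeed, uniform continuity gives (11) for small $a$, and boundedness gives it for the remaining $a$ once $L$ is large.

We have $\rho_j(1-a_j)=\rho$ and $\rho_j\ge\rho$. Also $\sum_j\rho_ja_j\le1$, because this sum is the probability that exactly one of $D$ independent events, of probabilities $a_j$, occurs. Substituting (11) in (9) and using $f(0,u,v)\ge0$,

$$G\ge\rho\sum_{j=1}^D\big[f(0,u_j,v_j)-\xi\big]-L .$$

By (2), $v_j\ge q_T\prod_{i>j}(1-a_i)\ge q_T/6$. On the event (10), the $D/2$ routers attached to the cheaper exit therefore have $f(0,u_j,v_j)\ge c$. It follows that

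$$\mathbb E\,G\ge\rho D\Big(\frac{\theta c}2-\xi\Big)-L\ge\frac{D\theta c}{24}-L .$$

So it suffices to take

$$D_0=24(L+1)/(\theta c). \tag{12}$$

For a regular law, $L$ can be the Lipschitz constant of $f$, and $c\ge c_0\beta/12$. ∎

## IV. Collapse of congestion control with route adaptation

### A. Stepped routing

*Theorem 3:* Let $F$ be soft and $n\ge2$. There are $D$ and $h>0$ such that every run of Implementation 1 on $\mathcal N(n,D)$, from any initial splits, satisfies

$$x^A(t)\le3,\qquad x^B(t)\le1\qquad\text{whenever }\sum_{s<t}h_s\ge2 .$$

If $F$ is regular, one can take $D=O(n)$, with a constant depending on $F$.

*Proof:* By (4), route prices are at most 2. Take $D$ from Lemma 2 with $P=2$, $\beta=1/n$ and $\theta=1$. By Lemma 1, $G\ge1$ at every step with $\rho\ge1/6$. Let $\Gamma\ge1$ bound $|F|$ on $[0,1]\times[0,2]^2$, and put $h=1/(6D^2\Gamma^2)$.

Suppose $\rho(t)\ge1/6$. Then $1-a_j\ge1/6\ge h\Gamma$ for every $j$, so no chain split is clipped at 1. Clipping at 0 only lowers $\rho$. Expanding the product,

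$$\rho(t+1)\le\prod_j\big(1-a_j-h_tF(a_j,u_j,v_j)\big)\le\rho(t)-h_tG+(D\Gamma h_t)^2 .$$

Here the terms of order two and higher are bounded by $(1+\Gamma h_t)^D-1-D\Gamma h_t\le(D\Gamma h_t)^2$. By the choice of $h$, we get $\rho(t+1)\le\rho(t)-h_t/2$.

Suppose instead $\rho(t)<1/6$. Then $\rho(t+1)\le\rho(t)+D\Gamma h<1/3$.

Thus the set $\{\rho\le1/3\}$ is invariant, and it has been entered once $\sum_{s<t}h_s\ge2$. In that set, (8) gives $x^A\le3$. The bound $x^B\le1$ is a capacity constraint. ∎

By (7), source A keeps at most a fraction $6/m$ of its optimal rate, and the utility loss is at least $\log(m/12)$. This happens even when the run starts from optimal splits. By (4), no splits in any two-source network of our class give a fraction below $1/(2m)$. The example is therefore within a factor 12 of the worst that any routing can do.

There is no conflict with Theorem 8 of [11]. A continuous trajectory may slide along the surface $r_1=r_2$ with both exits priced. Discrete steps instead see one extreme price or the other. The routers then follow an average of velocities, which need not be the velocity at the average price. This is the classical difference between Filippov solutions and equivalent control [14].

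### B. Gallager's update

The update of [4], suggested in [11] as a possible law, is not soft. A router picks a cheapest route $b$, and every other route $j$ hands over to $b$ the amount

$$\min\{\alpha_j,\ h_{t,j}(\pi_j-\pi_b)\}. \tag{13}$$

We omit the blocking rules of [4], whose purpose is to prevent loops, since the graph is acyclic. Gallager's convergence theorem concerns smooth link costs. With dual prices, a single router with three links is enough to cause collapse.

*Theorem 4:* On $\mathcal N'(n)$, let prices be chosen as in Implementation 1. Let A's first router use (13), with $0<h_t\le h_{t,j}\le1/3$ and $\sum_th_t=\infty$. Then, from any initial splits and whatever the other routers do, $x^A(t)\le3$ and $x^B(t)\le1$ whenever $\sum_{s<t}h_s\ge n$.

*Proof:* If $\rho(t)>0$, Lemma 1 shows that the tree costs at least $1/n$ while some exit costs nothing. Hence $\rho(t+1)\le\max\{0,\rho(t)-h_t/n\}$, and $\rho$ has reached 0 by the stated time.

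If $\rho(t)=0$, the tree can receive at most $(p_{e_1}+p_{e_2})/3\le1/3$ in one step. So $\rho\le1/3$ from then on, and (8) applies. ∎

Gallager's own scaling is $h_{t,j}=\eta/x^A(t)$. By (4), it meets the hypothesis for every $0<\eta\le1/6$. The failure is related to that of conditional gradient methods on nonsmooth objectives [10]. Here the tree is abandoned because, while in use, it is never the cheapest of the three routes.

### C. The noisy dual algorithm

Put $\kappa=2/(\gamma\sigma^2)$. Let $\mu_\alpha$ be the probability measure on $Q=[0,3]^m$ with density proportional to $e^{-\kappa W(\alpha,p)}$. This is the stationary law of the prices when the splits are frozen (see the Appendix). The key fact is that it gives the event (10) a probability that does not vanish with the noise.

*Lemma 5:* Let $\beta=1/(2n^2)$ and $\theta=(\beta/36)^2/(2n)$. For every $D$, every $\alpha$ and every $\kappa>0$, the event (10) has $\mu_\alpha$-probability at least $\theta$.

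*Proof:* We use three changes of variable, none of which increases $W$.

First, while $q^B\le1$ we have $y_{\ell_1}\ge x^B\ge1$, so $W$ is nonincreasing in $p_{\ell_1}$. Adding $1/2$ to $p_{\ell_1}$ maps $Q\cap\{q^B<1/2\}$ into $Q\cap\{q^B\ge1/2\}$ without lowering the density. Hence $\mu_\alpha\{q^B\ge1/2\}\ge1/2$.

Second, let $E_i$ be the event that $q^B\ge1/2$ and $p_{\ell_i}$ is a largest row price. Let $i^*$ maximize $\lambda_i$. Exchanging $p_{\ell_i}$ and $p_{\ell_{i^*}}$ maps $E_i$ onto $E_{i^*}$. It preserves $q^B$ and $\sum_lp_l$, and it changes $q^A$ by

$$\rho\,(\lambda_{i^*}-\lambda_i)(p_{\ell_i}-p_{\ell_{i^*}})\ge0 .$$

Since $w$ is decreasing, $\mu_\alpha(E_{i^*})\ge\mu_\alpha(E_i)$ for every $i$. Thus $\mu_\alpha(E_{i^*})\ge1/(2n)$. On $E_{i^*}$ we have $q_T\ge\lambda_{i^*}p_{\ell_{i^*}}\ge\beta$.

Third, condition on the row prices, and assume $r_1\ge r_2$; the other case is symmetric. The exit prices $(p_1,p_2)\in[0,3]^2$ have density proportional to $e^{-\kappa\phi}$, where

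$$\phi(p_1,p_2)=p_1+p_2+w(r_1p_1+r_2p_2+\rho q_T)$$

is convex on the quadrant. We have $\phi(p_1+p_2,0)\le\phi(p_1,p_2)$. Also, the derivative of $\phi(\cdot,0)$ is $1-r_1x^A\ge1-1/p_1$. Hence $\phi$ attains its minimum over the quadrant at a point $(z,0)$ with $z\le1$.

Contract the square toward $(z,0)$ by the factor $\beta/36$. By convexity this does not increase $\phi$. The image lies in the part of the square where $p_2\le\beta/12$, and the Jacobian is $(\beta/36)^2$. So $p_2\le\beta/12$ has conditional probability at least $(\beta/36)^2$. Since $E_{i^*}$ depends only on the row prices, the lemma follows. ∎

We also need an averaging statement and a bound on mean loads, both proved in the Appendix. For a continuous function $g(\alpha,p)$, write $\bar g(\alpha)=\int g\,d\mu_\alpha$. Below, $o(1)$ denotes a quantity that tends to zero as $\epsilon\to0$, uniformly over solutions, with the network, $\gamma$ and $\sigma$ fixed.

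*Lemma 6:* On $\mathcal N(n,D)$, let prices follow (6). Let $\alpha(t)$ be any adapted process with $|\dot\alpha|\le C\epsilon$, for a fixed $C$. Then:

1. For every continuous $g$, both $\langle g-\bar g\rangle$ and $\langle\bar g-g\rangle$ are $o(1)$.
2. Every bottleneck has $\langle y_l\rangle\le1+\gamma\sigma^2$.

*Theorem 7:* Let $F$ be soft and $n\ge2$. There is a $D$, depending only on $F$ and $n$, with the following property. For all $\gamma,\sigma>0$ there is an $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, every solution of Implementation 2 on $\mathcal N(n,D)$ satisfies

$$\langle x^A\rangle\le3(1+\gamma\sigma^2),\qquad\langle x^B\rangle\le1+\gamma\sigma^2. \tag{14}$$

*Proof:* Route prices are at most $P=3n$, so the splits move at speed $O(\epsilon)$ and Lemma 6 applies. Take $D$ from Lemma 2, with $\beta,\theta$ from Lemma 5. Then $\bar G(\alpha)\ge1$ whenever $\rho\ge1/6$, for all $\gamma$ and $\sigma$.

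Let $\zeta=(\rho-1/6)_+$. Since $\dot\rho\le-\epsilon G$,

$$\frac{d}{dt}\frac{\zeta^2}2\le-\epsilon\,\zeta G .$$

As $\zeta$ is bounded, integration gives $\langle\zeta G\rangle\le0$. On the other hand, $\zeta\le\zeta\bar G$ everywhere. Applying Lemma 6 to $g=\zeta G$,

$$\langle\zeta\rangle\le\langle\zeta\bar G-\zeta G\rangle+\langle\zeta G\rangle\le o(1). \tag{15}$$

From (8) and $\rho x^A\le x^A/6+M\zeta$ we obtain

$$\tfrac56\langle x^A\rangle\le2(1+\gamma\sigma^2)+M\langle\zeta\rangle. \tag{16}$$

The first bound in (14) follows once $\langle\zeta\rangle\le1/(2M)$. The second follows from $x^B\le y_{\ell_1}$. ∎

By Jensen's inequality, the mean utility loss is at least $\log(m/12)-2\log(1+\gamma\sigma^2)$. The order of the limits matters, since $\epsilon_0$ depends on $\sigma$. It is the order that a designer faces, who is given a noise level and then slows down the routing. For the three laws of Section II-B, (12) gives a $D$ polynomial in $n$. We have not tried to optimize it.

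## V. Practical implementation issues

### A. Delayed and averaged prices

In the architecture of [11], routers learn node prices through periodic announcements. They could also smooth the prices before acting on them. To cover both, suppose that routers evaluate $F$ at adapted estimates $\hat u,\hat v\in[0,3n]$. Suppose also that, for $t\ge\tau$, each estimate differs from the true route price by at most $C\Delta(t)$, where

$$\Delta(t)=\max_{t-\tau\le s\le t}\big(|p(s)-p(t)|+|\alpha(s)-\alpha(t)|\big).$$

For suitable $C$ and $\tau$, this includes moving averages over a fixed window. Because the graph is acyclic, it also includes hop-by-hop evaluation of (2) with bounded delays.

*Proposition 8:* Take $F$ and the network as in Theorem 7, and fix $\gamma,C,\tau$. There is a $\sigma_0>0$ such that, for each $0<\sigma\le\sigma_0$ and all sufficiently small $\epsilon$, the bounds (14) also hold for routers that use such estimates.

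*Proof:* We show that prices change little within a window. Constants in $O(\cdot)$ do not depend on $\sigma\le1$ or on $\epsilon$.

Let $p^*$ minimize $W(\alpha,\cdot)$ on $Q$, and put $\omega(\alpha,p)=W(\alpha,p)-W(\alpha,p^*)$. This function is Lipschitz. The field $(p-p^*)e^{-\kappa W}$ has nonnegative flux out of $Q$. Convexity and the divergence theorem therefore give

$$\bar\omega\le\int(p-p^*)\cdot\nabla_pW\,d\mu_\alpha\le m/\kappa .$$

By Lemma 6, $\langle\omega\rangle\le m\gamma\sigma^2/2+o(1)$.

Now apply Itô's formula to $|p(s)-p(t)|^2$ for $s\in[t,t+\tau]$. The reflection terms are nonpositive. By convexity, the drift is at most

$$2\gamma\big[W(\alpha(s),p(t))-W(\alpha(s),p(s))\big]+m\gamma^2\sigma^2\le2\gamma\,\omega(\alpha(t),p(t))+O(\epsilon+\sigma^2).$$

By Doob's inequality, the martingale term has expected maximum $O(\sigma)$. Averaging over $t$, and using the triangle inequality to change the reference point of the window, we get $\langle\Delta^2\rangle\le O(\sigma)+o(1)$.

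Let $\hat G$ be (9) evaluated at the estimates. As before, $\langle\zeta\hat G\rangle\le0$. Since $f$ is uniformly continuous and bounded on the relevant compact set, there is a $C'$ with $|\hat G-G|\le1/(4M)+C'\Delta^2$. In place of (15) we obtain

$$\langle\zeta\rangle\le1/(4M)+O(\sigma)+o(1).$$

This is at most $1/(2M)$ if first $\sigma$ and then $\epsilon$ is small. Now (16) completes the proof. ∎

### B. A law that is safe

The collapse is not caused by the implementations alone. Consider the projected gradient law. In stepped form, it replaces $\alpha_i^d$ by the Euclidean projection of $\alpha_i^d-h\pi_i^d$ onto the simplex. In continuous form, $\dot\alpha_i^d$ is the projection of $-\epsilon\pi_i^d$ onto the tangent cone. This law is discontinuous at the boundary, since it removes a small split at full speed.

The next statement shows that softness cannot simply be dropped from Theorems 3 and 7. Its proof is standard. It combines the regret bound for gradient descent [16], [1] with the decomposition of regret over nodes used in [3].

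*Proposition 9:* In any network of Section II, let $U=\sum_k\log x^k$, with optimal value $U_*$. Under the projected gradient law:

- In Implementation 1 with constant step $h$, the long-run average of $U_*-U$ is $O(h)$, with a constant depending on the network.
- In Implementation 2, $\langle U_*-U\rangle\le m\gamma\sigma^2/2$ for every $\epsilon>0$.

*Proof:* Fix an optimal flow, with source rates $x_*^k$, loads $y_*$, node flows $x_{*i}^k$ and splits $\alpha_{*i}^k$. Let $d(k)$ be the destination of $k$. From (2) and flow balance,

$$\mathcal R:=\sum_{k}\sum_{i\ne d(k)}x_{*i}^k\,\big(\alpha_i^{d(k)}-\alpha_{*i}^k\big)\cdot\pi_i^{d(k)}=\sum_kx_*^kq^k-p\cdot y_* .$$

Each source maximizes $\log x-q^kx$ over $(0,M]$, and $y_{*l}\le1$. With (3), this gives

$$U_*-U\le\sum_kq^k(x_*^k-x^k)\le\mathcal R+\sum_lp_l(1-y_l). \tag{17}$$

In Implementation 1 the last sum vanishes. Projection is nonexpansive, so at each node

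$$2h\,(\alpha(t)-\alpha_*)\cdot\pi(t)\le|\alpha(t)-\alpha_*|^2-|\alpha(t+1)-\alpha_*|^2+h^2|\pi(t)|^2 .$$

Prices are bounded by (4). Summing over $t$ bounds the long-run average of $\mathcal R$ by $O(h)$.

In Implementation 2, each node satisfies $\frac d{dt}|\alpha-\alpha_*|^2\le-2\epsilon(\alpha-\alpha_*)\cdot\pi$, so $\langle\mathcal R\rangle\le0$. Itô's formula for $|p|^2$, in which the reflection terms are nonpositive, bounds the mean of the last sum in (17) by $m\gamma\sigma^2/2$. ∎

## VI. Conclusions and future work

The conditions that make route adaptation optimal under ideal time-scale separation do not make it even approximately optimal under small steps or small noise. Every continuous law that satisfies them can lose a factor proportional to the number of unit bottlenecks. For two logarithmic sources at equilibrium prices, this is the largest order that any routing can lose. The behavior of a law near a zero split, which the ideal theory leaves almost unconstrained, is therefore an essential part of the design.

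Our results say nothing about continuous adaptation against a dual algorithm with finite gain and no noise at all. We also do not know how large $\epsilon_0$ can be as a function of $\sigma$, or whether a network of linear size suffices in Theorem 7.

## Appendix: proof of Lemma 6

We use the following result of Bubeck, Eldan and Lehec [2, Section 3.1 and Lemma 7 of the arXiv version]. Let $Q$ be a convex body, and let $V$ be convex with Lipschitz gradient. The diffusion $dX=dZ-\frac12\nabla V(X)\,dt$, normally reflected in $Q$, is well defined and has stationary density proportional to $e^{-V}$. Its laws at time $t$, from any two starting points, are within $\operatorname{diam}(Q)/\sqrt{2\pi t}$ in total variation.

With $\alpha$ frozen, (6) is this diffusion with $V=\kappa W(\alpha,\cdot)$, after time is multiplied by $\gamma^2\sigma^2$. Its law at time $t$ is thus within $O(t^{-1/2})$ of $\mu_\alpha$, uniformly in $\alpha$ and in the starting point.

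*Part 1.* We follow Khasminskii's averaging method [8]. Divide time into windows of length $S$. In the window starting at $t_0$, let $\tilde p$ solve the price equation with splits frozen at $\alpha_0=\alpha(t_0)$, with the same noise, and with $\tilde p(t_0)=p(t_0)$.

The noise cancels in $p-\tilde p$, and reflection does not increase the distance. Hence

$$d|p-\tilde p|^2\le2\gamma\,(p-\tilde p)\cdot\big[y(\alpha(t),p)-y(\alpha_0,\tilde p)\big]\,dt .$$

Convexity of $W$ gives $(p-\tilde p)\cdot[y(\alpha_0,p)-y(\alpha_0,\tilde p)]\le0$. Moreover, $|y(\alpha(t),p)-y(\alpha_0,p)|=O(\epsilon S)$. Therefore $|p-\tilde p|^2=O(\epsilon S^2)$ throughout the window.

Both $g$ and $\bar g$ are uniformly continuous. For fixed $S$, replacing $g(\alpha,p)-\bar g(\alpha)$ by $g(\alpha_0,\tilde p)-\bar g(\alpha_0)$ thus makes an error $o(1)$. Conditionally on the past at $t_0$, the mixing bound shows that the latter difference has expected window average $O(S^{-1/2})$ in absolute value. These estimates are uniform over windows and solutions. Taking $S$ large and then $\epsilon$ small proves the claim.

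*Part 2.* Choose $\psi\in C^2[0,3]$ with

$$0\le\psi'\le1,\qquad\psi'=1\text{ on }[0,2],\qquad\psi'(3)=0,\qquad|\psi''|\le2 .$$

In Itô's formula for $\psi(p_l)$, reflection at 0 contributes a nonnegative term and reflection at 3 contributes nothing. Since $\psi$ is bounded,

$$\langle\psi'(p_l)(y_l-1)\rangle\le\gamma\sigma^2 .$$

Wherever $\psi'(p_l)<1$ we have $p_l>2$, and then $y_l<1$ because $y_lp_l\le2$. So $y_l-1\le\psi'(p_l)(y_l-1)$ everywhere, and $\langle y_l\rangle\le1+\gamma\sigma^2$. ∎
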